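\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Subgame Perfection\\ in Nonsmooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimization method is subgame perfect if, at every point of its run, it has the best worst-case guarantee over the problems that fit the oracle responses received so far. Grimmer and Wang proved this property for two methods of nonsmooth convex optimization: the Kelley-Like Method (KLM), which uses subgradients, and the Subgame Perfect Proximal Point Algorithm (SPPPA). We give a short, self-contained proof of both theorems, for the same algorithms, constants, and dimensions. Both lower bounds follow from one proposition, which tracks a single scalar per query and requires no future iterates, no interpolation inequalities among them, and no dual program. The upper bound for KLM, previously obtained through a chain of semidefinite relaxations, follows from expanding the Lagrangian of its subproblem.
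\end{abstract}

\section{Introduction}

Let $f$ be a closed convex proper function, not necessarily differentiable, for which
\[
f_\star=\min_{x\in\R^d} f(x)
\]
is attained at some $x_\star$. We translate coordinates so that the initial point is $x_0=0$. A method learns about $f$ either from a subgradient oracle or from the proximal operator
\[
\mathrm{prox}_{L,f}(x)=\argmin_{y\in\R^d} f(y)+\frac L2\|y-x\|^2 .
\]
One notation covers both. Fix $s_0,\dots,s_N\ge0$, and call $(f_i,g_i)$ a \emph{response} of $f$ to the $i$th query $x_i$ if
\begin{equation}\label{eq:oracle}
f_i=f(y_i)\quad\text{and}\quad g_i\in\partial f(y_i),\qquad\text{where } y_i=x_i-s_ig_i .
\end{equation}
For $s_i=0$ this is the subgradient oracle, and an adversary picks among the responses. For $s_i=1/L_i>0$ the response is unique and has $y_i=\mathrm{prox}_{L_i,f}(x_i)$. A \emph{span method} chooses
\[
x_i\in V_i\coloneqq\spann\{g_0,\dots,g_{i-1}\},\qquad i=0,\dots,N,
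\]
deterministically from the earlier responses, and is judged at $y_N$. With the subgradient oracle, the problem class $\cF$ consists of the $M$-Lipschitz convex functions having a minimizer with $\|x_\star\|\le R$, and the error is $f(y_N)-f_\star$. With the proximal oracle, $\cF$ consists of all closed convex proper functions with a minimizer, and the error is $(f(y_N)-f_\star)/\frac12\|x_\star\|^2$, where $0/0=0$.

The study of the smallest achievable worst-case error goes back to~\cite{NY}, and its exact value is now known in both models. For subgradients it is $MR/\sqrt{N+1}$, attained for instance by the Kelley-Like Method (KLM) of Drori and Teboulle~\cite{DT}. For proximal operators it is attained by the method of G\"uler~\cite{Guler} and its extensions~\cite{MS,BTB}. The matching lower bound is due to~\cite{OptISTA}, which builds on the smooth constructions of~\cite{Drori,DroriTaylor}.

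Grimmer, Shu, and Wang~\cite{SPGM} introduced a stronger requirement. A \emph{history} $\cH=\{(x_i,f_i,g_i)\}_{i=0}^{n-1}$ of length $n$ lists the first $n$ queries and responses of a span method on some member of $\cF$. Let $\cF^\cH$ be the set of members of $\cF$ that \emph{agree} with $\cH$, meaning that~\eqref{eq:oracle} holds for $i<n$. Let $\cA^\cH$ be the set of span methods that make these queries when given these responses. A method is \emph{subgame perfect} if it attains
\begin{equation}\label{eq:value}
\min_{A\in\cA^\cH}\ \max_{f\in\cF^\cH}\ (\text{error of $A$ on $f$})
\end{equation}
for every history $\cH$ of length $0\le n\le N$ that it can generate. The maximum includes the choice of responses and of the minimizer. The empty history gives ordinary minimax optimality.

Grimmer and Wang~\cite{GW} proved that KLM is subgame perfect, and they designed SPPPA and proved the same for it. Their lower bounds are built from a hypothetical future run of the method. For SPPPA, they dualize the subproblem solved in each iteration, generate six sequences of future quantities from a dual solution, and use four technical lemmas to check the interpolation inequality for every pair of points. For the upper bound on KLM they cite~\cite{DT}, where it is derived through semidefinite relaxation, duality, and matrix completion. We know of no other proof of these two theorems. The closest later work is that of Hallak~\cite{Hallak}, who treats smooth problems from arbitrary histories, again by extending a hard chain from a dual solution.

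The future run turns out to be unnecessary. Each new affine piece of the hard function is determined by its slope and by its height over the subspace explored so far. A query lowers the relevant height by at most $s_j$ times the squared slope. This one estimate both hides the later pieces from the method and bounds its final objective value.

\paragraph{Contributions and organization.}
Section~\ref{sec:hard} proves this estimate for both oracles at once. Section~\ref{sec:klm} applies it to KLM and gives a short proof of the upper bound of~\cite{DT}, which together yield \cite[Theorems 2.1 and 2.2]{GW}. Section~\ref{sec:spppa} applies it to SPPPA and yields \cite[Theorems 3.1 and 4.1]{GW}. There, one directional derivative replaces the dual program, and the lower bound becomes a telescoping sum.

The algorithms, the theorems, and the hard functions themselves (see Remark~\ref{rem:same}) are those of~\cite{DT,GW}; our contribution is the proof. It uses three textbook facts~\cite{Rockafellar}. First, the proximal point exists and is characterized by~\eqref{eq:oracle}. Second, every subgradient of a finite maximum of affine functions is a convex combination of their gradients. Third, the KKT conditions hold at each optimizer of a strictly feasible convex program.

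\section{A Dynamic Hard Instance for Both Oracles}\label{sec:hard}

Throughout the paper, $\ell_i(x)\coloneqq f_i+\langle g_i,x-y_i\rangle$ denotes the cut given by the $i$th response. It is a minorant of any convex function producing that response.

\subsection{Construction of the Instance}

Let $d\ge N+1$ and fix a history $\cH$ of length $0\le n\le N$. The construction starts from a point $z\in V_n$, a level $t\in\R$, and a gap $\Delta_n\ge0$ such that
\begin{equation}\label{eq:seed}
\ell_i(z)\le t\quad\text{and}\quad t+\Delta_n\le f_i\qquad\text{for all } i<n .
\end{equation}
In words, the cuts leave room at $z$ for a value that is $\Delta_n$ below everything observed. Since $\dim V_n\le n$, there are orthonormal vectors $e_n,\dots,e_N$ orthogonal to $V_n$. Given slopes $\gamma_n,\dots,\gamma_N>0$, set
\[
h_j(x)\coloneqq t+\Delta_j+\gamma_j\langle e_j,x\rangle,\qquad
\Delta_{j+1}\coloneqq\Delta_j-s_j\gamma_j^2\qquad\text{for } j=n,\dots,N,
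\]
and
\begin{equation}\label{eq:hard}
f_\cH\coloneqq\max\{t,\ \ell_0,\dots,\ell_{n-1},\ h_n,\dots,h_N\}.
\end{equation}
Note that the gaps $\Delta_j$ are nonincreasing. Maxima of coordinate functions with decreasing shifts are a classical source of lower bounds~\cite{NY,GN}, and the truncation used in part (iii) below is taken from the zero-chain argument of~\cite{GW}.

\subsection{Properties of the Instance}

\begin{proposition}\label{prop:hard}
The function $f_\cH$ has the following properties.
\begin{enumerate}
\item[(i)] It agrees with $\cH$.
\item[(ii)] Its minimum value is $t$, attained at a point with $\|x_\star\|^2=\|z\|^2+\sum_{j=n}^N\Delta_j^2/\gamma_j^2$.
\item[(iii)] Its responses can be chosen so that every method in $\cA^\cH$ has $f_\cH(y_N)-t\ge\Delta_{N+1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $i<n$. Since $y_i\in V_n$, both $t$ and $h_j(y_i)=t+\Delta_j$ are at most $t+\Delta_n\le f_i$. Also $\ell_k(y_i)\le f_i$ for $k<n$, because $\cH$ comes from a convex function. So $\ell_i$ attains the maximum in~\eqref{eq:hard} at $y_i$, which gives $f_\cH(y_i)=f_i$ and $g_i\in\partial f_\cH(y_i)$.

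(ii) At $x_\star\coloneqq z-\sum_{j=n}^N(\Delta_j/\gamma_j)e_j$ we have $\ell_i(x_\star)=\ell_i(z)\le t$ and $h_j(x_\star)=t$. Hence $f_\cH(x_\star)=t\le f_\cH$. The formula for the norm follows from orthogonality.

(iii) Let $W_j\coloneqq V_n+\spann\{e_n,\dots,e_{j-1}\}$. We claim that for $n\le j\le N$, any $j$th query $x\in W_j$ has a response with subgradient in $W_{j+1}$ and value at least $t+\Delta_{j+1}$. With these responses, the span condition gives $x_j\in W_j$ for all $j\ge n$ by induction, and the case $j=N$ is (iii).

To prove the claim, let $\tilde f$ be the maximum~\eqref{eq:hard} with the pieces $h_k$, $k>j$, left out. Take a response of $\tilde f$ to $x$, so that $y=x-s_jg$ and $g\in\partial\tilde f(y)$. Then $g$ is a convex combination of $0,g_0,\dots,g_{n-1},\gamma_ne_n,\dots,\gamma_je_j$. Therefore $g,y\in W_{j+1}$ and $\langle e_j,g\rangle\le\gamma_j$. As $\langle e_j,x\rangle=0$,
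\[
\tilde f(y)\ \ge\ h_j(y)\ =\ t+\Delta_j-s_j\gamma_j\langle e_j,g\rangle\ \ge\ t+\Delta_{j+1}.
\]
Each omitted piece has $h_k(y)=t+\Delta_k\le t+\Delta_{j+1}$, so $f_\cH(y)=\tilde f(y)$. Since $f_\cH\ge\tilde f$ everywhere, it follows that $g\in\partial f_\cH(y)$. Thus this response of $\tilde f$ is also a response of $f_\cH$.
\end{proof}

\section{Subgame Perfection with a Subgradient Oracle}\label{sec:klm}

In this section $N\ge1$, $M,R>0$, and every $s_i=0$. Thus $y_i=x_i$ and $\|g_i\|\le M$.

\subsection{KLM and Its Guarantee}

Let $\Theta_0\coloneqq MR/\sqrt{N+1}$. Given a history of length $1\le n\le N$, let $u_n\coloneqq\min_{i<n}f_i$ and
\begin{equation}\label{eq:klm}
\Theta_n\coloneqq\max_{y\in\R^d,\ \zeta,t\in\R}\left\{u_n-t\ :\
\begin{array}{l}
\ell_i(y)\le t\quad\text{for all } i<n,\\
u_n-t\le M\zeta,\\
\|y\|^2+(N-n+1)\zeta^2\le R^2
\end{array}\right\}.
\end{equation}
The point $(x_\star,0,u_n)$ is feasible, so $\Theta_n\ge0$. The maximum is attained because $(y,\zeta)$ is confined to a compact set and $t\ge u_n-M\zeta$. Projecting $y$ onto $V_n$ preserves optimality. The point $(0,0,t)$ is strictly feasible for large $t$, so optimal multipliers exist.

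\begin{algorithm}[H]
\caption{KLM~\cite{DT}, in the form studied in~\cite{GW}}
\begin{itemize}
\item For $n=1,\dots,N$: query $x_{n-1}$, then find an optimizer $(x_n,\zeta_n,t_n)$ of~\eqref{eq:klm} with $x_n\in V_n$.
\item Return $\bar x_N=(1-\beta)x_m+\beta x_N$. Here $m<N$ has $f_m=u_N$, and $\beta$ is an optimal multiplier of the constraint $u_N-t\le M\zeta$ in the last subproblem.
\end{itemize}
\end{algorithm}

Since $\bar x_N\in V_N$, KLM is a span method whose final point is $\bar x_N$. It can be started at iteration $n$ from any history of length $n$.

\begin{theorem}\label{thm:klm}
Let $\cH$ be a history of length $0\le n\le N$.
\begin{enumerate}
\item[(a)] In any dimension, KLM continued from $\cH$ on any $f\in\cF^\cH$ satisfies
\[
f(\bar x_N)-f_\star\le\Theta_N\le\dots\le\Theta_n .
\]
\item[(b)] If $d\ge N+1$, there are a function in $\cF^\cH$ and a choice of its responses for which every method in $\cA^\cH$ has error at least $\Theta_n$.
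\end{enumerate}
Hence for $d\ge N+1$, the value of~\eqref{eq:value} is $\Theta_n$ and KLM is subgame perfect.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:klm}}

From one iteration to the next, the quadratic constraint in~\eqref{eq:klm} is loosened by $\zeta^2$. The following lemma shows that this gains nothing at points whose distance from $x_n$ is at least $\zeta$. The new cut will exclude all other points. Combining quadratic growth with a cut that forces the iterate to move is the familiar mechanism of level methods~\cite{LNN,BN}.

\begin{lemma}\label{lem:klm}
Let $1\le n\le N$, let $(x_n,\zeta_n,t_n)$ solve~\eqref{eq:klm}, and let $\beta$ be an optimal multiplier of the constraint $u_n-t\le M\zeta$. Then $\beta\in[0,1]$, and
\[
(1-\beta)(u_n-t)+\beta M\zeta\le\Theta_n
\]
for every $(y,\zeta,t)$ such that
\begin{equation}\label{eq:relaxed}
\ell_i(y)\le t\ \text{ for all } i<n,\qquad \|y\|^2+(N-n)\zeta^2\le R^2,\qquad 0\le\zeta\le\|y-x_n\|.
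\end{equation}
\end{lemma}

\begin{proof}
Let $k=N-n+1$. With optimal multipliers $\lambda_i,\beta,\nu\ge0$, the Lagrangian is
\[
\cL(y,\zeta,t)=(1-\beta)(u_n-t)+\beta M\zeta+\sum_{i<n}\lambda_i\bigl(t-\ell_i(y)\bigr)+\nu\bigl(R^2-\|y\|^2-k\zeta^2\bigr).
\]
By the KKT conditions, this quadratic has value $\Theta_n$ and gradient zero at $(x_n,\zeta_n,t_n)$. Its derivative in $t$ gives $\beta+\sum_i\lambda_i=1$, so $\beta\in[0,1]$. Its Taylor expansion is
\[
\cL(y,\zeta,t)=\Theta_n-\nu\|y-x_n\|^2-\nu k(\zeta-\zeta_n)^2 .
\]
Under~\eqref{eq:relaxed}, the first expression for $\cL$ is at least $(1-\beta)(u_n-t)+\beta M\zeta-\nu\zeta^2$, and the second is at most $\Theta_n-\nu\zeta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:klm}]
(a) Let $n\le j<N$ and take $(y,\zeta,t)=(x_{j+1},\Theta_{j+1}/M,t_{j+1})$. We check~\eqref{eq:relaxed} at index $j$. Since $0\le\zeta\le\zeta_{j+1}$, the first two conditions follow from feasibility in subproblem $j+1$. The third follows from the new cut $\ell_j(y)\le t$:
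\[
M\zeta=u_{j+1}-t\le f_j-\ell_j(y)=\langle g_j,x_j-y\rangle\le M\|y-x_j\| .
\]
If $j\ge1$, Lemma~\ref{lem:klm} and $u_j-t\ge u_{j+1}-t=M\zeta=\Theta_{j+1}$ give $\Theta_{j+1}\le\Theta_j$. If $j=0$, then \eqref{eq:relaxed} and $x_0=0$ give $(N+1)\zeta^2\le R^2$, which is $\Theta_1\le\Theta_0$.

Next, $(y,\zeta,t)=(x_\star,\|x_\star-x_N\|,f_\star)$ satisfies~\eqref{eq:relaxed} at index $N$. By convexity, Lipschitz continuity, and Lemma~\ref{lem:klm},
\[
f(\bar x_N)-f_\star\le(1-\beta)(u_N-f_\star)+\beta M\|x_N-x_\star\|\le\Theta_N .
\]

(b) Take $\Delta_n=\Theta_n$ and all $\gamma_j=M$. Take $(z,t)=(x_n,t_n)$ from KLM's solution of~\eqref{eq:klm} if $n\ge1$, and $(z,t)=(0,0)$ if $n=0$. Then~\eqref{eq:seed} holds, every $\Delta_j$ equals $\Theta_n$, and $f_\cH$ is $M$-Lipschitz. By Proposition~\ref{prop:hard}, $f_\cH$ agrees with $\cH$ and has a minimizer with
\[
\|x_\star\|^2=\|z\|^2+(N-n+1)\Theta_n^2/M^2\le R^2 .
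\]
The inequality uses $0\le\Theta_n/M\le\zeta_n$ if $n\ge1$, and the definition of $\Theta_0$ if $n=0$. So $f_\cH\in\cF^\cH$, and Proposition~\ref{prop:hard}(iii) shows that the error is at least $\Theta_n$.
\end{proof}

\section{Subgame Perfection with a Proximal Oracle}\label{sec:spppa}

In this section $s_i=1/L_i$ for arbitrary $L_0,\dots,L_N>0$. For $\tau\ge0$, define
\[
T_j(\tau)\coloneqq\tau+\frac{1+\sqrt{1+2L_j\tau}}{L_j}.
\]
Each $T_j$ is increasing, and the increment $\delta=T_j(\tau)-\tau$ satisfies
\begin{equation}\label{eq:delta}
L_j\delta\ge2\qquad\text{and}\qquad L_j\delta^2=2\,T_j(\tau).
\end{equation}

\subsection{SPPPA and Its Guarantee}

Besides its history, SPPPA stores scalars $\tau_i>0$ and vectors $z_{i+1}$. At iteration $n\ge1$ it picks $m\in\argmin_{i<n}f_i$ and sets
\[
a_i\coloneqq\tfrac12\|z_{i+1}\|^2+\tau_i(f_i-f_m),\qquad b_i\coloneqq\ell_i(0)-f_m\qquad\text{for } i<n.
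\]
For $w=(\mu,\lambda)\in\R^n\times\R^n$, define the linear maps
\[
\tau(w)\coloneqq\sum_{i<n}(\mu_i\tau_i+\lambda_i),\qquad
z(w)\coloneqq\sum_{i<n}(\mu_iz_{i+1}-\lambda_ig_i),\qquad
c(w)\coloneqq\sum_{i<n}(\mu_ia_i+\lambda_ib_i).
\]
The planning subproblem of~\cite{GW} is
\begin{equation}\label{eq:plan}
\tau_n'\coloneqq\sup\bigl\{\tau(w)\ :\ w\ge0,\ \ \varepsilon(w)\ge0\bigr\},\qquad\text{where }\varepsilon(w)\coloneqq c(w)-\tfrac12\|z(w)\|^2 .
\end{equation}
All coefficients of $\tau(\cdot)$ are positive. So if the supremum is finite, the feasible set is compact and an optimizer exists. The vector whose only nonzero entry is $\mu_{n-1}=1$ is feasible, which shows that
\begin{equation}\label{eq:mono}
\tau_n'\ge\tau_{n-1}>0 .
\end{equation}

\begin{algorithm}[H]
\caption{SPPPA~\cite{GW}}
\begin{itemize}
\item Set $\tau_0'=0$, $z_0'=0$, and $\tau_0=T_0(0)=2/L_0$. Query $x_0=0$ and set $z_1=-\tau_0g_0$.
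\item For $n=1,\dots,N$:
\begin{itemize}
\item If $\tau_n'=\infty$, stop and return $y_m$. Otherwise set $z_n'=z(w)$ for an optimizer $w$ of~\eqref{eq:plan}.
\item Set $\tau_n=T_n(\tau_n')$ and $\delta=\tau_n-\tau_n'$. Query $x_n=(\tau_n'y_m+\delta z_n')/\tau_n$ and set $z_{n+1}=z_n'-\delta g_n$.
\end{itemize}
\item Return $y_N$.
\end{itemize}
\end{algorithm}

Ties may be broken by any fixed rule. By induction, $z_n',x_n\in V_n$ and $z_{n+1}\in V_{n+1}$, so SPPPA is a span method. Its guarantee after $n$ responses is
\[
\Psi_n\coloneqq\frac{1}{(T_N\circ\dots\circ T_n)(\tau_n')} .
\]
If the method stops at iteration $n$, we set $\Psi_n=\dots=\Psi_N=0$ and $y_N=y_m$. We will see that $y_m$ is then a minimizer, so stopping is the same as making all remaining queries at $y_m$.

\begin{theorem}\label{thm:spppa}
SPPPA has the following properties.
\begin{enumerate}
\item[(a)] In any dimension, for every $f\in\cF$ and every minimizer $x_\star$ of $f$,
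\[
f(y_N)-f_\star\le\Psi_N\cdot\tfrac12\|x_\star\|^2\qquad\text{and}\qquad\Psi_N\le\dots\le\Psi_0 .
\]
\item[(b)] Let $d\ge N+1$, and let $\cH$ be a history of length $0\le n\le N$ generated by SPPPA. There is a function in $\cF^\cH$ on which every method in $\cA^\cH$ has error at least $\Psi_n$.
\end{enumerate}
Hence for $d\ge N+1$, the value of~\eqref{eq:value} is $\Psi_n$ and SPPPA is subgame perfect.
\end{theorem}

\subsection{Proof of the Upper Bound}

This part is the standard potential argument for accelerated proximal methods. It condenses \cite[Section 3]{GW} and is included to keep the proof self-contained.

\begin{proof}[Proof of Theorem~\ref{thm:spppa}(a)]
By~\eqref{eq:mono}, $\tau_n'\ge T_{n-1}(\tau_{n-1}')$. The maps $T_j$ are increasing, so $\Psi_n\le\Psi_{n-1}$. Unless the method stops early, $\Psi_N=1/\tau_N$, and it suffices to prove by induction that
\begin{equation}\label{eq:potential}
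\tau_n(f_n-f_\star)+\tfrac12\|z_{n+1}-x_\star\|^2\le\tfrac12\|x_\star\|^2 .
\end{equation}
Let $n\ge1$. For $i<n$, the inductive hypothesis and the inequality $\ell_i(x_\star)\le f_\star$ read
\[
\tau_i(f_m-f_\star)+a_i\le\langle z_{i+1},x_\star\rangle
\qquad\text{and}\qquad
(f_m-f_\star)+b_i\le\langle-g_i,x_\star\rangle .
\]
Summing these with feasible weights $w=(\mu,\lambda)$ and using $c(w)\ge\frac12\|z(w)\|^2$ gives
\begin{equation}\label{eq:aggregate}
\tau(w)(f_m-f_\star)+\tfrac12\|z(w)-x_\star\|^2\le\tfrac12\|x_\star\|^2 .
\end{equation}
If $\tau_n'=\infty$, this forces $f_m=f_\star$, which settles the case of early stopping. Otherwise, \eqref{eq:delta} gives $\tau_ny_n=\tau_n'y_m+\delta z_n'-\frac12\delta^2g_n$, and the subgradient inequality at $y_n$ yields
\begin{align*}
\tau_n'(f_n-f_m)+\delta(f_n-f_\star)
&\le\langle g_n,\ \tau_ny_n-\tau_n'y_m-\delta x_\star\rangle\\
&=\delta\langle g_n,z_n'-x_\star\rangle-\tfrac12\delta^2\|g_n\|^2
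=\tfrac12\|z_n'-x_\star\|^2-\tfrac12\|z_{n+1}-x_\star\|^2 .
\end{align*}
Adding~\eqref{eq:aggregate} at the chosen optimizer proves~\eqref{eq:potential}. The base case $n=0$ is this last display with $\tau_0'=0$, $z_0'=0$, and the terms involving $m$ absent.
\end{proof}

\subsection{Proof of the Lower Bound}

The point $z_n'$ computed by SPPPA already satisfies~\eqref{eq:seed} with the gap we need. The two scaling observations in the next proof also appear in \cite[Proposition 2.3]{Hallak}.

\begin{lemma}\label{lem:seed}
If $n\ge1$ and $\tau_n'<\infty$, then $z_n'\ne0$ and $\ell_i(z_n')\le f_m-\|z_n'\|^2/(2\tau_n')$ for all $i<n$.
\end{lemma}

\begin{proof}
Let $w$ be the chosen optimizer of~\eqref{eq:plan}. If $z_n'=0$, all positive multiples of $w$ are feasible, contradicting $0<\tau_n'<\infty$.

On the simplex $\{v\ge0:\tau(v)=\tau_n'\}$ we have $\varepsilon\le0$, since a point with $\varepsilon(v)>0$ could be scaled up to a better feasible point. Hence $w$ maximizes $\varepsilon$ on this simplex, and $c(w)=\frac12\|z_n'\|^2$. Let $v$ be the vertex whose only nonzero entry is $\lambda_i=\tau_n'$, so that $c(v)=\tau_n'b_i$ and $z(v)=-\tau_n'g_i$. The derivative of $\varepsilon$ at $w$ in the direction $v-w$ is nonpositive:
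\[
0\ \ge\ c(v)-c(w)-\langle z_n',\,z(v)-z_n'\rangle\ =\ \tau_n'\bigl(\ell_i(z_n')-f_m\bigr)+\tfrac12\|z_n'\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spppa}(b)]
Errors are nonnegative, so we may assume $\Psi_n>0$, that is, $\tau_n'<\infty$. Let $z=z_n'$. If $n\ge1$, take $\Delta_n=\|z\|^2/(2\tau_n')$ and $t=f_m-\Delta_n$, so that~\eqref{eq:seed} holds by Lemma~\ref{lem:seed}. If $n=0$, take $\Delta_0=1$ and $t=0$. In both cases $\Delta_n>0$ and $\|z\|^2=2\tau_n'\Delta_n$.

Starting from $\sigma_n\coloneqq\tau_n'$, define for $j=n,\dots,N$
\[
\sigma_{j+1}\coloneqq T_j(\sigma_j),\qquad\delta_j\coloneqq\sigma_{j+1}-\sigma_j,\qquad\gamma_j\coloneqq\sqrt{\Delta_j/\delta_j}.
\]
Then $\Delta_{j+1}=\bigl(1-\frac1{L_j\delta_j}\bigr)\Delta_j$. By~\eqref{eq:delta}, all gaps and slopes are positive, and
\[
2\sigma_{j+1}\Delta_{j+1}=(2\sigma_{j+1}-\delta_j)\Delta_j=(2\sigma_j+\delta_j)\Delta_j=2\sigma_j\Delta_j+\Delta_j^2/\gamma_j^2 .
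\]
Summing over $j$ shows that the minimizer in Proposition~\ref{prop:hard}(ii) has $\|x_\star\|^2=2\sigma_{N+1}\Delta_{N+1}>0$. By part (i), $f_\cH\in\cF^\cH$. Proximal responses are unique, so by part (iii) every method in $\cA^\cH$ has
\[
\frac{f_\cH(y_N)-t}{\frac12\|x_\star\|^2}\ \ge\ \frac{\Delta_{N+1}}{\sigma_{N+1}\Delta_{N+1}}\ =\ \Psi_n .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:same}
This $f_\cH$ is the function named in \cite[Theorem 4.1]{GW}. There, the piece with index $j\ge n$ is written as $f_j+\langle g_j,x-y_j\rangle$ for a future iterate $y_j$. In our notation, their data are $f_\star=t$, $g_j=\gamma_je_j$, $f_j=t+\Delta_{j+1}$, and $\langle g_j,y_j\rangle=-\gamma_j^2/L_j$, so that piece is $h_j$. The technical lemmas of~\cite{GW} serve to show that each piece is active at its own future iterate, a fact that Proposition~\ref{prop:hard} never needs.
\end{remark}

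\begin{remark}
The slopes can be found without knowing the algorithm. For a free parameter $\delta>1/L_j$, a new piece with $\gamma_j^2=\Delta_j/\delta$ changes the ratio of half the squared distance to the gap from $\sigma_j$ to
\[
\frac{\sigma_j+\delta/2}{1-1/(L_j\delta)} .
\]
The adversary wants this ratio to be small. It is minimized when $L_j\delta^2=2(\sigma_j+\delta)$, with value $T_j(\sigma_j)$.
\end{remark}

\section{Conclusion}

The subgame perfection of KLM and of SPPPA has a common explanation. In each method, the subproblem finds a point where the observed cuts leave room below the best observed value. Proposition~\ref{prop:hard} turns such a point into a hard instance by adding one orthogonal affine piece per remaining query, and the two oracles differ only in the amount $s_j\gamma_j^2$ by which a query can reduce the gap. It would be interesting to know whether a similar scalar argument gives dynamic lower bounds for composite problems, where the minimax optimal rate is known from~\cite{OptISTA}.

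\end{document}
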